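# When Learning Reduces to Estimation: A Dichotomy for Compact Decision Spaces in the Decision Theoretic PAC Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual way to solve a decision theoretic learning problem is to estimate many expectations uniformly and then optimize over the estimates. We determine the bounded loss functions on compact decision spaces for which this method solves every solvable problem. Instance spaces are countable, and the learner may output any randomized rule.

Call a finite set of actions *dominated* if one randomized action is at least as good as each of them on every outcome. Call the loss *transitive* if the union of two overlapping dominated sets is always dominated. For a transitive loss, every learnable hypothesis space can be learned to any accuracy by minimizing empirical loss over a space with distribution-free uniform convergence. For every other loss, some learnable hypothesis space defeats all estimation procedures. Such a procedure may estimate arbitrary quantities, in arbitrary metrics, in any number of adaptive rounds, but it must tolerate errors eight times larger than its estimators guarantee.

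On a finite sample space $S$, at constant accuracy and confidence, estimation costs at most a factor $O(\log|S|)$ in sample size. This factor is attained for every nontransitive loss with finitely many outcomes. We also give lower bounds for classification with countably many labels, and for arbitrary surrogate losses in stochastic convex optimization.

## 1 Introduction

Haussler's decision theoretic version of the PAC model [13] treats classification, regression and density estimation by one method. One shows that empirical losses converge uniformly to expected losses, and concludes that a hypothesis with nearly minimal empirical loss is nearly optimal. For the standard losses in finite classification and bounded regression, uniform convergence later turned out to be necessary as well as sufficient [1, 6, 7]. Elsewhere it can fail:

1. In stochastic convex optimization, the number of examples needed for learning does not depend on the dimension, but the number needed for uniform convergence does [18, 12].

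2. With infinitely many labels, some learnable spaces cannot be learned by selecting a hypothesis from the space [11].

3. Some learnable classes of partial concepts cannot be learned by unrestricted empirical error minimization over any class of total concepts [2].

Each of these results excludes a particular family of estimates, and leaves open that a better family exists. Often one does. Halfspaces with a margin have no extension to total concepts whose VC dimension is independent of the ambient dimension [8]. Yet their hinge losses converge uniformly in every dimension, and minimizing the hinge loss learns them. The same pattern of counterexample and repair appears in the study of overparameterized models [16, 17].

We therefore ask whether every solvable learning problem can be solved by estimating *something*. For compact decision spaces we give a necessary and sufficient condition on the loss function for this to be so.

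### 1.1 The framework and the condition on the loss

As in [13], the learner receives independent examples $(x,y)$ from an unknown distribution $P$ on $S=X\times Y$. Taking action $a\in A$ when the outcome is $y$ costs $l(y,a)$. The learner tries to do nearly as well as the best member of a hypothesis space $\mathcal H$ of functions from $X$ to $A$. Unlike [13], we let it randomize its actions and leave $\mathcal H$.

A finite set $B\subset A$ is *dominated* if some randomized action $u$ satisfies $l(y,u)\le l(y,a)$ for all $y\in Y$ and $a\in B$. A learner who knows only that the best hypothesis acts within $B$ can then play $u$ and lose nothing. The loss is *transitive* if the union of any two intersecting dominated sets is dominated. In the following examples we ignore the rescaling of the loss to $[0,1]$.

#### 1.1.1 Betting

Two horses race. The action $a\in[0,1]^2$ gives the stakes, and a winning stake is multiplied by 1.8, so $l(y,a)=a_1+a_2-1.8a_y$. The action $(1,1)$ loses 0.2 whichever horse wins. Each of the small bets $(0.1,0)$ and $(0,0.1)$ does better on both outcomes, so each forms a dominated pair with $(1,1)$.

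An action dominating both small bets would make a sure profit. This is impossible, because the two possible losses of any action have a nonnegative sum. So the loss is not transitive.

#### 1.1.2 Classification

If $A=Y$ and the loss is zero exactly when $a=y$, then dominated sets have one element and the loss is transitive.

Now take binary classification and add a third action, abstention, which always counts as a mistake. Abstention forms a dominated pair with each label, but the two labels together are not dominated. We call this the *abstention loss*. It is the loss for partial concepts in [2], and it is not transitive.

#### 1.1.3 Regression

Absolute and quadratic loss on $A=Y=[0,1]$ are transitive, for the reason just given.

Suppose instead that a network has two outputs in $[0,1]$ and is scored by squared distance from a target $(1,0)$ or $(0,1)$. The output $(0,0)$ loses 1 on both targets. The outputs $(0.4,0.6)$ and $(0.6,0.4)$ lose 0.72 and 0.32, in opposite orders. They have no common dominating action, since the two losses of any output sum to at least 1. This loss is not transitive.

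### 1.2 Summary and discussion of the results

Theorem 1 is the main result. For a bounded loss on a compact decision space, and countable instance spaces, exactly one of the following holds.

- **The loss is transitive.** Then, for each accuracy, one fixed substitution of actions turns every learnable hypothesis space into a space with uniform convergence, at almost no cost in loss.
- **The loss is not transitive.** Then some learnable hypothesis space cannot be learned by any estimation procedure.

An estimation procedure (Definition 2) uses the data only through estimates of quantities determined by $P$. It must succeed whenever those estimates are within eight times their guaranteed accuracy. The quantities need not be expectations, and their values may lie in any metric space. This covers uniformly convergent surrogate losses, random features, estimates of parameters or of higher order moments, and iterative methods analyzed through the accuracy of each gradient. It does not cover a learner that builds its rule directly around one of its examples.

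In our hard problem, a single example determines a rule at least as good as the best hypothesis. Nevertheless, every quantity that can be estimated takes nearly the same value on most of the hard distributions.

Theorem 2 and Corollary 1 make this quantitative. On a finite sample space, a problem that needs $d$ examples at a fixed accuracy can be solved to four times that accuracy by uniform convergence with $O(d\log|S|)$ examples. For every nontransitive loss with finite $Y$, there are problems on which no estimation procedure improves this order. Corollary 2 shows that estimation also fails for ordinary classification with countably many labels, so Theorem 1 needs its compactness assumption.

Two further results concern methods that use only uniformly convergent means.

- Every family of means that suffices for stochastic convex optimization in $\Re^n$, at accuracy below $1/16$, needs $\Omega(n)$ examples to converge to a third of its tolerance (Theorem 3).
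- Some problems with small sample complexity have uniformly convergent surrogates, but all of them converge more slowly than a prescribed rate (Theorem 4).

The hard hypothesis spaces are constructed for the purpose. We do not claim that a given natural space is hard merely because its loss is nontransitive. Computational cost is ignored throughout.

### 1.3 Methods and earlier work

The closest earlier work is that of Alon, Hanneke, Holzman and Moran [2]. Their negative results concern total concept classes and the range of a learning algorithm. Their positive result on extending partial functions is our main tool in the transitive case.

A recent preprint [20] uses overlapping cliques in a random graph on $N$ vertices to obtain a partial class whose total extensions have VC dimension $\Omega(\log N)$. We also use overlapping cliques, in a graph defined by a symplectic form. The additional step is to join two *independent* hard distributions by a chain of four shared samples. The triangle inequality then applies in every metric at once. As the example of margins shows, a bound on total extensions does not by itself give such a conclusion.

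The effect of dominated actions on learnability is noted for zero-one valued losses in [19], and games on sets of labels are used in [9]. Our estimation procedures generalize the statistical queries of Kearns [15]. Our learners generate candidates from one sample and select with another, as in [14].

Theorem 3 uses Feldman's convex functions [12]. Theorem 4 uses three known ideas:

- the label exchange argument of Daniely and Feldman [10];
- a path along one coordinate, as in the sup norm lower bound of [5];
- the learnability of metric balls with a large gap [4].

The paper [4] also shows that margin learnability need not come from linear functions on a Banach space. Theorem 4 excludes every surrogate with a prescribed rate, at one fixed accuracy.

### 1.4 Organization of the paper

Section 2 defines estimation procedures. Section 3 states the dichotomy and proves its positive half. Section 4 proves the negative half and the bounds for finite sample spaces. Section 5 treats surrogate losses, and Section 6 lists what remains open.

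### 1.5 Notational conventions

The space $X$ is countable, and $l:Y\times A\to[0,1]$ is measurable in $y$. Learning functions, estimators and suprema are assumed measurable.

We identify an action $a$ with the function $l(\cdot,a)$, and set
$$\rho(a,a')=\sup_y|l(y,a)-l(y,a')|.$$
Compactness of $A$ refers to this metric. It holds when $A$ is finite, and when $l$ is continuous on a product of compact metric spaces.

The set of randomized actions is $\bar A$, with the loss extended by taking expectations. If $A$ is compact, then $\bar A$ is its closed convex hull and is also compact. We write $u\le a$ when $l(y,u)\le l(y,a)$ for all $y$.

A *rule* is a function $g:X\to\bar A$. Its error is $\mathbf{er}_P(g)=\mathbf E\,l(y,g(x))$. Its *regret* is $\mathbf{er}_P(g)-\mathbf{er}^*_P$, where $\mathbf{er}^*_P=\inf_{h\in\mathcal H}\mathbf{er}_P(h)$. For a set $\mathcal G$ of rules, $l_{\mathcal G}$ is the class of functions $(x,y)\mapsto l(y,g(x))$ with $g\in\mathcal G$.

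For a uniformly bounded class $\mathbf F$ and a signed measure $\mu$, let $\|\mu\|_{\mathbf F}=\sup_{f\in\mathbf F}|\int f\,d\mu|$. With $P_{\bar\xi}$ the empirical measure of $m$ examples, put
$$\Delta_m(\mathbf F)=\sup_P\mathbf E\|P_{\bar\xi}-P\|_{\mathbf F}.$$
We say that $\mathbf F$ *converges uniformly* if $\Delta_m(\mathbf F)\to0$.

We use two standard facts.

**Covering.** Suppose that, for each $\eta>0$, the restrictions of $\mathbf F$ to $m$ points have $\eta$-covers in the sup norm of size $e^{o(m)}$, uniformly over the points. Then $\mathbf F$ converges uniformly ([13], Corollary 1).

**Selection.** Among $N$ fixed rules, the one with least empirical error on $m$ examples has expected error at most $\sqrt{\ln N/(2m)}$ above the best of them. This follows from Hoeffding's bound on the expected maximum deviation.

## 2 Learning and estimation

**Definition 1** *The sample complexity $m_{\mathcal H}(\epsilon)$ is the least $m$ for which some function from $S^m$ to rules has expected regret at most $\epsilon$ under every $P$. The space $\mathcal H$ is* learnable *if $m_{\mathcal H}(\epsilon)$ is finite for all $\epsilon>0$.*

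**Definition 2** *A* query *is a map $T$ from distributions on $S$ into a pseudo metric space $(Z,\mathrm{dist})$. A* legal answer *under $P$ is any $z\in Z$ with $\mathrm{dist}(z,T(P))\le1$. The query is $(m,\beta)$*-estimable *if there is $\hat T:S^m\to Z$ such that, for every $P$,*
$$\mathbf{Pr}\left(\mathrm{dist}(\hat T(\bar\xi),T(P))>1/8\right)\le\beta .$$

*An $(m,\delta)$* estimation procedure *makes a fixed finite number $J$ of queries, each $(m,\delta/J)$-estimable, and then outputs a rule. Each query, including its metric space, may depend on earlier answers and on random bits. The* regret *of the procedure is the supremum of its expected regret over all $P$ and all ways of giving legal answers.*

*The space $\mathcal H$ is* solvable by estimation *if for all $\epsilon,\delta>0$ there is an $m$ and an $(m,\delta)$ estimation procedure with regret at most $\epsilon$.*

The unit of distance is arbitrary, and we charge nothing for the number of queries.

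Some gap between the accuracy of the estimator and the tolerance of the procedure is necessary. Without it, any learner that succeeds with high probability would qualify: join each distribution to its good rules by an edge, and use the graph metric. For a uniformly consistent estimator, the size of the gap affects only $m$.

The method of [13, Lemma 1] is an estimation procedure with one query.

**Lemma 1** *Let $\mathcal G$ be a set of rules such that, for every $P$,*
$$\inf_{g\in\mathcal G}\mathbf{er}_P(g)\le\mathbf{er}^*_P+\epsilon
\quad\text{and}\quad
\mathbf{Pr}\left(\|P_{\bar\xi}-P\|_{l_{\mathcal G}}>\epsilon/8\right)\le\delta,$$
*where $\bar\xi$ has length $m$. Then there is an $(m,\delta)$ estimation procedure with one query and regret at most $4\epsilon$.*

Proof. Query the vector $(\mathbf{er}_P(g))_{g\in\mathcal G}$, with the sup norm divided by $\epsilon$ as the distance. The empirical errors show that this query is $(m,\delta)$-estimable. Given an answer $z$, output a rule $g$ with $z_g\le\inf_{g'}z_{g'}+\epsilon$. Its error is within $3\epsilon$ of the infimum over $\mathcal G$. □

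## 3 Transitive loss functions

**Theorem 1** *Let $l:Y\times A\to[0,1]$, with $A$ compact. The following are equivalent, where $\mathcal H$ ranges over hypothesis spaces on countable instance spaces.*

1. *The loss $l$ is transitive.*
2. *For each $\epsilon>0$ there is a map $\Gamma:A\to\bar A$, with $l(y,\Gamma(a))\le l(y,a)+\epsilon$ for all $y$ and $a$, such that $l_{\Gamma\circ\mathcal H}$ converges uniformly for every learnable $\mathcal H$.*
3. *Every learnable $\mathcal H$ is solvable by estimation.*

That (2) implies (3) follows from Lemma 1 and Markov's inequality. We prove here that (1) implies (2), and in the next section that (3) implies (1).

For a finite nonempty set $B\subset A$, let
$$v(B)=\min_{u\in\bar A}\ \sup_y\Big(l(y,u)-\min_{a\in B}l(y,a)\Big).$$
Then $B$ is dominated exactly when $v(B)\le0$. Moving each member of $B$ by at most $\eta$ changes $v(B)$ by at most $\eta$.

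**Lemma 2** *If $v(B)>\gamma$, there is a finitely supported distribution $q$ on $Y$ such that, for every $u\in\bar A$,*
$$\mathbf E_q\,l(y,u)\ge\mathbf E_q\min_{a\in B}l(y,a)+\gamma .$$

Proof. The open sets $\{u:l(y,u)-\min_{a\in B}l(y,a)>\gamma\}$, indexed by $y$, cover the compact set $\bar A$. Take a finite subcover, and apply the minimax theorem to the corresponding outcomes. □

**Lemma 3** *Suppose that $l$ is transitive and $\epsilon>0$. There is a continuous $\Gamma:A\to\bar A$ such that $l(y,\Gamma(a))\le l(y,a)+\epsilon$ for all $y$ and $a$, and $\Gamma(a)=\Gamma(a')$ whenever $\{a,a'\}$ is dominated.*

Proof. Write $a\sim a'$ when $\{a,a'\}$ is dominated. This is an equivalence relation by transitivity, and it is closed because $v$ is continuous. Hence $A/\!\sim$ is a compact Hausdorff space and the quotient map is closed.

By induction, every finite subset of an equivalence class $E$ is dominated. By compactness of $\bar A$, some $u_E$ satisfies $u_E\le a$ for all $a\in E$. The set
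$$O_E=\{a\in A:\sup_y\,(l(y,u_E)-l(y,a))<\epsilon\}$$
is open and contains $E$. Since the quotient map is closed, the classes contained in $O_E$ form an open neighborhood of $E$ in the quotient.

Choose finitely many such neighborhoods covering the quotient, belonging to classes $E_1,\dots,E_p$. Let $\psi_1,\dots,\psi_p$ be a subordinate partition of unity, and set
$$\Gamma(a)=\sum_i\psi_i([a])\,u_{E_i}.$$
This map is continuous and constant on classes. If $\psi_i([a])>0$ then $a\in O_{E_i}$, which gives the inequality. □

A class of partial $\{0,1\}$-valued functions *shatters* a set if every $\{0,1\}$-valued function on that set is the restriction of some member. We quote the following result.

**Lemma 4** *(Alon, Hanneke, Holzman and Moran [2]) For each $d$ there is a constant $C_d$ with the following property. If a class of partial $\{0,1\}$-valued functions on at most $m$ points, $m\ge2$, shatters no set of $d+1$ points, then there is a set of at most $\exp(C_d\ln^2m)$ total functions containing an extension of every member.*

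Proof that (1) implies (2). Take $\Gamma$ from Lemma 3, let $\mathcal H$ be learnable, and fix $\eta>0$. The set
$$K=\{(a,a'):\rho(\Gamma(a),\Gamma(a'))\ge\eta\}$$
is compact and contains no dominated pair. Hence there is $\theta>0$ with $v(\{a,a'\})>2\theta$ throughout $K$.

Using the uniform continuity of $\Gamma$, partition $A$ into finitely many cells of diameter at most $\theta$, so small that no pair in $K$ lies within one cell. Call two cells $C,C'$ *separated* if $C\times C'$ meets $K$. For such cells, associate with $h\in\mathcal H$ the partial function equal to 0 where $h(x)\in C$ and to 1 where $h(x)\in C'$.

We first bound the size of a set $\{x_1,\dots,x_N\}$ shattered by these partial functions. Choose $(a,a')\in K\cap(C\times C')$, and take $q$ from Lemma 2 for $B=\{a,a'\}$ and $\gamma=2\theta$. Let $c=\mathbf E_q\min(l(y,a),l(y,a'))$. Draw $y_1,\dots,y_N$ independently from $q$, and let $P$ be uniform on the pairs $(x_i,y_i)$. By shattering,
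$$\mathbf E\,\mathbf{er}^*_P\le c+\theta .$$

Now run a learner with expected regret at most $\theta/2$, using $m_0=m_{\mathcal H}(\theta/2)$ examples. Each $x_i$ is absent from its sample with probability at least $1-m_0/N$. In that case its action at $x_i$ is independent of $y_i$. Its expected error is therefore at least $c+2\theta-m_0/N$. It follows that $\theta/2\ge\theta-m_0/N$, so $N\le2m_0/\theta$.

Given $m$ examples, apply Lemma 4 on their instances to each separated pair of cells. Assign to each $h$ one extension for each pair. There are at most $\exp(C\ln^2m)$ possible lists of extensions, where $C$ does not depend on $m$ or on the examples.

Suppose $h$ and $h'$ receive the same list. At no sample instance can $(h(x),h'(x))$ belong to $K$, since one extension would then take both values at $x$. Thus the losses of $\Gamma\circ h$ and $\Gamma\circ h'$ differ by less than $\eta$ on every example. This gives an $\eta$-cover of size $\exp(C\ln^2m)$, and uniform convergence follows.

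Measurability causes no difficulty here. Since $X$ is countable and $\bar A$ is separable, $\Gamma\circ\mathcal H$ has a countable pointwise dense subset. □

## 4 Learnable problems that defeat estimation

**Theorem 2** *Suppose that $A$ is compact and $l$ is not transitive. There are $\gamma>0$ and an integer $r$, depending only on $l$, such that the following hold.*

1. *For all $k\ge1$ and $1\le d\le2^k$ there is a hypothesis space on $d\,2^{6kr}$ instances with*
$$m_{\mathcal H}(\epsilon)=O\!\left(\frac d{\epsilon^2}\ln\frac2\epsilon\right)\qquad(0<\epsilon<1),$$
*for which every $(m,\delta)$ estimation procedure with $m\le dk/6$ has regret at least $\gamma-16\delta$.*

2. *There is a hypothesis space on a countable instance space, satisfying the same upper bound with $d=1$, for which every $(m,\delta)$ estimation procedure has regret at least $\gamma-16\delta$, whatever the value of $m$.*

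Part (2) completes the proof of Theorem 1.

### 4.1 The hypothesis space

Choose dominated sets $B_0,B_1$ that share an action $b$ and whose union is not dominated. Let $u_0$ and $u_1$ dominate $B_0$ and $B_1$, respectively.

Fix $0<\gamma<v(B_0\cup B_1)$ and take $q$ from Lemma 2. Let $Y_0$ be the support of $q$, and let $r=|Y_0|$. For $y\in Y_0$, choose $a_y$ minimizing $l(y,\cdot)$ on $B_0\cup B_1$, and choose $s(y)\in\{0,1\}$ with $a_y\in B_{s(y)}$. With $c=\mathbf E_q\,l(y,a_y)$, we have
$$\mathbf E_q\,l(y,u)\ge c+\gamma\qquad\text{for all }u\in\bar A.\tag{1}$$

Let $n=3kr$, and equip $V=\mathbb F_2^{2n}$ with the nondegenerate alternating form
$$\omega(v,v')=\sum_{i=1}^n(v_{2i-1}v'_{2i}+v_{2i}v'_{2i-1}).$$
The instance space is $X=\{1,\dots,d\}\times V$, regarded as $d$ copies of $V$.

A *marking* is a partial function $\sigma$ from $X$ to $\mathbb F_2$ such that
$$\omega(v,v')=\sigma(j,v)+\sigma(j,v')\tag{2}$$
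whenever both terms on the right are defined. Thus one marked point determines the mark of every other marked point in its copy. It does not determine which points are marked.

Let $\mathcal H$ consist of all $h$ for which there is a marking $\sigma$ with $h(x)\in B_{\sigma(x)}$ at marked points and $h(x)=b$ elsewhere.

**Lemma 5** *For $0<\epsilon<1$ we have $m_{\mathcal H}(\epsilon)=O(d\epsilon^{-2}\ln(2/\epsilon))$, with an absolute constant.*

Proof. Draw $m_1=d\lceil1/\epsilon\rceil$ examples, and let $n_j$ of them fall in copy $j$. Form a candidate rule by making one of the following choices on each copy $j$:

- use the constant action $u_0$;
- choose a sampled instance $(j,v')$ and a bit $s$, and use $u_{s+\omega(v,v')}$ at $(j,v)$.

The number of candidates is
$$N\le\prod_j(1+2n_j)\le(1+2\lceil1/\epsilon\rceil)^d.$$

Fix $h\in\mathcal H$ and its marking. If a marked point of copy $j$ has been sampled, then by (2) one of the choices plays $u_{\sigma(x)}\le h(x)$ at all marked points of that copy. At unmarked points every choice dominates $h$, because $u_0\le b$ and $u_1\le b$.

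Let $p_j$ be the probability of the marked points in copy $j$. The expected error of the best candidate exceeds $\mathbf{er}_P(h)$ by at most
$$\sum_jp_j(1-p_j)^{m_1}\le\frac d{e\,m_1}\le\frac\epsilon2 .$$
Selection with $\lceil2\epsilon^{-2}\ln N\rceil$ fresh examples adds at most $\epsilon/2$. Finally, take the infimum over $h$. □

### 4.2 A prior under which estimable quantities are nearly constant

A *block* is a family of vectors $v_{j,y,i}\in V$, indexed by $1\le j\le d$, $y\in Y_0$ and $1\le i\le k$. We regard an ordered pair of blocks as one family with $1\le i\le2k$. The pair is *valid* if, for each $j$, its $2kr$ vectors are linearly independent and satisfy
$$\omega(v_{j,y,i},v_{j,y',i'})=s(y)+s(y').\tag{3}$$

A valid pair $(W,W')$ defines a distribution $P(W,W')$ on $S$. Choose $j$ and $i\le2k$ uniformly and $y$ from $q$, all independently, and output the example $((j,v_{j,y,i}),y)$. Let $\pi$ be the law of $P(W,W')$ for a uniformly random valid pair.

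We need two facts about $\omega$.

**Extension.** Given $t<n$ linearly independent vectors and a subspace $U$ of dimension less than $n$, there is a vector outside $U$ with any prescribed products with those $t$ vectors. Indeed, the equations have $2^{2n-t}>|U|$ solutions. In particular, valid pairs exist.

**Symmetry.** Witt's theorem [3] states that a linear isomorphism between subspaces of $V$ that preserves $\omega$ extends to an automorphism of $V$ preserving $\omega$. Let $G$ be the group of $d$-tuples of such automorphisms, one for each copy. Then $G$ acts transitively on the valid pairs. Hence a random valid pair with a $G$-invariant law is uniform. Also, each vector of a uniform valid pair is uniform on $V\setminus\{0\}$.

The next lemma carries the main argument.

**Lemma 6** *Let $d\le2^k$ and $m\le dk/6$. For every $(m,\beta)$-estimable query $T$ there is a point $z_T$ such that*
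$$\pi\{P:\mathrm{dist}(T(P),z_T)>1\}\le16\beta .$$

Proof. Let $(W_1,W_2)$ and $(W_5,W_6)$ be independent uniform valid pairs. We first show that there are always blocks $W_3,W_4$ making every consecutive pair valid.

Work in one copy, and use the extension fact for one vector at a time. Choose each vector of $W_3$ to satisfy (3) with $W_2$ and with the earlier vectors of $W_3$, and to lie outside the span of those vectors and $W_5$. Then $W_2\cup W_3$ and $W_3\cup W_5$ are each linearly independent. Next choose each vector of $W_4$ to satisfy (3) with $W_3$, $W_5$ and the earlier vectors of $W_4$, and to lie outside their span. Fewer than $3kr=n$ vectors are involved at each step, so all these choices are possible.

Now choose $(W_3,W_4)$ uniformly among all choices that make every consecutive pair valid. The joint law of the six blocks is $G$-invariant. Therefore each $(W_t,W_{t+1})$ is uniform, and
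$$P_t=P(W_t,W_{t+1}),\qquad t=1,\dots,5,$$
has law $\pi$. The endpoints $P_1$ and $P_5$ are independent.

Next we give $P_{t-1}$ and $P_t$ a common sample. A sample of size $m$ is read from a valid pair using a sequence $I$ of $m$ independent indices $(j,y,i)$. Let $E$ be the event that no value of $j$ occurs more than $k$ times in $I$. Then
$$\mathbf{Pr}(\text{not }E)\le d\binom m{k+1}d^{-(k+1)}\le d\,(e/6)^{k+1}\le\tfrac12 .$$

Draw $I$ conditioned on $E$, independently of the blocks. For each $(j,y)$, choose a permutation of $\{1,\dots,2k\}$, depending only on $I$, that carries the indices $i$ used by $I$ into $\{1,\dots,k\}$. Call the resulting sequence $I'$. For $t=2,\dots,5$, let $\bar\xi_t$ be the sample read from the single block $W_t$ using $I'$.

Permuting the indices $i$ separately for each $(j,y)$ preserves the uniform law on valid pairs, and leaves $P(W,W')$ unchanged. So, for each fixed $I$, the pair $(P_t,\bar\xi_t)$ has the same law as $P_t$ together with the sample read from $(W_t,W_{t+1})$ using $I$. Exchanging the two blocks is also such a permutation, so $(P_{t-1},\bar\xi_t)$ has this law too.

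Both pairs are thus distributed as a draw $P$ from $\pi$ together with a sample from $P^m$, conditioned on $E$. Consequently each of the eight inequalities
$$\mathrm{dist}(\hat T(\bar\xi_t),T(P_{t-1}))\le\tfrac18,\qquad
\mathrm{dist}(\hat T(\bar\xi_t),T(P_t))\le\tfrac18,\qquad t=2,\dots,5,$$
fails with probability at most $\beta/\mathbf{Pr}(E)\le2\beta$. When all eight hold, $\mathrm{dist}(T(P_1),T(P_5))\le1$.

Since $P_1$ and $P_5$ are independent, some fixed value $P'$ of $P_5$ satisfies $\mathbf{Pr}(\mathrm{dist}(T(P_1),T(P'))>1)\le16\beta$. Take $z_T=T(P')$. □

The proof uses the accuracy of $\hat T$ only on the support of $\pi$, where the outcome is a function of the instance.

Proof of Theorem 2. The upper bound in (1) is Lemma 5.

For the lower bound, let $P$ come from a valid pair. By (3), setting $\sigma(j,v_{j,y,i})=s(y)$ defines a marking. The hypothesis that plays $a_y$ at $(j,v_{j,y,i})$ and $b$ elsewhere shows that $\mathbf{er}^*_P\le c$.

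On the other hand, each $v_{j,y,i}$ is uniform on $V\setminus\{0\}$. After averaging over $\pi$, the outcome therefore has law $q$ and is independent of the instance. By (1), every fixed rule $g$ satisfies
$$\mathbf E_\pi\,\mathbf{er}_P(g)\ge c+\gamma.\tag{4}$$

Consider an $(m,\delta)$ estimation procedure. Under $P$, answer the query $T$ with $z_T$ if that is legal, and with $T(P)$ otherwise.

Fix the random bits of the procedure. If every query $T$ is answered by $z_T$, the procedure makes a fixed sequence of $J$ queries and outputs a fixed rule $g_0$. By Lemma 6, all these answers are legal with $\pi$-probability at least $1-16\delta$. Errors lie in $[0,1]$, so (4) applied to $g_0$ shows that the regret, averaged over $\pi$, is at least $\gamma-16\delta$. After averaging over the random bits as well, some $P$ attains this bound. This proves (1).

For (2), take $d=1$ and replace $V$ by the countable space of finitely supported sequences over $\mathbb F_2$, with the same formula for $\omega$. The proof of Lemma 5 is unchanged. Given $m$, take $k=6m$ and use the prior supported on the first $6kr$ coordinates. □

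### 4.3 Two consequences

**Corollary 1** *Let $S$ be finite. For*
$$m\ge\frac{32}{\epsilon^2}\left(m_{\mathcal H}(\epsilon)\ln|S|+\ln\frac2\delta\right)$$
*there is an $(m,\delta)$ estimation procedure with regret at most $4\epsilon$, whose only query is a vector of expected losses.*

*Conversely, let $Y$ be finite, $A$ compact and $l$ nontransitive, and fix sufficiently small $\epsilon,\delta>0$. For the spaces of Theorem 2(1), every $(m,\delta)$ estimation procedure with regret at most $4\epsilon$ has $m=\Omega(m_{\mathcal H}(\epsilon)\ln|S|)$, with a constant depending only on $l$ and $\epsilon$.*

Proof. Let $\mathcal G$ be the range of a learning function that attains $m_{\mathcal H}(\epsilon)$. It has at most $|S|^{m_{\mathcal H}(\epsilon)}$ members, and for each $P$ one of them has regret at most $\epsilon$. Hoeffding's inequality and Lemma 1 give the first statement.

For the second, take $4\epsilon<\gamma-16\delta$. Theorem 2 gives $m>dk/6$, while $m_{\mathcal H}(\epsilon)=O(d)$ and $\log_2|X|\le7kr$. □

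**Corollary 2** *For the zero-one loss with countably many labels, there is a learnable hypothesis space on a countable instance space for which every $(m,\delta)$ estimation procedure has regret at least $1/2-16\delta$.*

Proof. Use the instance space of Theorem 2(2). The labels are 0, 1, and one new label for each marking $\sigma$ with finite domain. Let $h_\sigma$ equal $\sigma$ on that domain and the new label for $\sigma$ elsewhere.

From $m_1$ examples form the following candidates:

- the constant 0;
- the rules $v\mapsto s+\omega(v,v')$, for sampled $v'$ and $s\in\{0,1\}$;
- each $h_\sigma$ whose new label was observed.

Fix $\sigma$. Let $p$ be the probability of its domain and $p'$ the probability of its new label. If that label is observed, then $h_\sigma$ is a candidate. If a point of the domain is observed, some candidate has error at most $\mathbf{er}_P(h_\sigma)+p'$. The constant 0 always has error at most $\mathbf{er}_P(h_\sigma)+p+p'$.

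The expected excess of the best candidate is therefore at most $p(1-p)^{m_1}+p'(1-p')^{m_1}\le1/m_1$. Selection among at most $3m_1+1$ candidates proves learnability.

For the lower bound, use Lemma 6 with $q$ uniform on $Y_0=\{0,1\}$ and $s(y)=y$. That lemma does not involve the loss. Here $\mathbf{er}^*_P=0$ on the support of $\pi$, and every fixed rule has average error at least $1/2$. The rest of the proof of Theorem 2 applies. □

## 5 Some applications to surrogate losses

For methods that use only one family of means, lower bounds also hold in more familiar problems.

**Definition 3** *A uniformly bounded class $\mathbf F$ of functions on $S$ is $(\epsilon,\tau)$*-sufficient *if, whenever $\|P-Q\|_{\mathbf F}\le\tau$, some rule has regret at most $\epsilon$ under both $P$ and $Q$.*

For example, let $\mathbf F$ be a class of surrogate losses, each with an associated rule. Suppose that surrogate error within $3\tau$ of optimal always implies regret at most $\epsilon$. Then $\mathbf F$ is $(\epsilon,\tau)$-sufficient, since a member within $\tau$ of optimal for $P$ is within $3\tau$ of optimal for $Q$.

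We use the following form of the usual desymmetrization inequality. Here $\delta_\xi$ is the point mass at $\xi$.

**Lemma 7** *For any points $\xi_1^\pm,\dots,\xi_m^\pm$ and independent uniform signs $\sigma_1,\dots,\sigma_m$,*
$$\mathbf E\Big\|\frac1m\sum_i\sigma_i(\delta_{\xi_i^+}-\delta_{\xi_i^-})\Big\|_{\mathbf F}\le6\Delta_m(\mathbf F).$$

Proof. Draw a sample by choosing a uniform index and a uniform sign $m$ times. Reversing all the signs gives another sample with the same law. The two empirical measures differ by $m^{-1}\sum_iZ_i(\delta_{\xi_i^+}-\delta_{\xi_i^-})$, where $Z_i$ is the sum of the signs drawn with index $i$. This difference has expected norm at most $2\Delta_m(\mathbf F)$.

The vector $(Z_i)$ has the same law as $(\sigma_i|Z_i|)$. Also $\mathbf E|Z_i|$ is the same for all $i$, and is at least $(1-1/m)^{m-1}\ge1/e$. Jensen's inequality gives the result, since $2e<6$. □

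### 5.1 Stochastic convex optimization

Let $X$ have one element, and let $\mathcal H=A$ be the Euclidean unit ball of $\Re^n$. Let $Y$ be the set of convex 1-Lipschitz functions from $A$ to $[0,1]$, with $l(y,a)=y(a)$. The sample complexity is $O(1/\epsilon^2)$, independently of $n$ [18].

**Theorem 3** *If $\mathbf F$ is $(\epsilon,\tau)$-sufficient for this problem and $\epsilon<1/16$, then $\Delta_m(\mathbf F)>\tau/3$ for all $1\le m\le n/12$.*

Proof. There are unit vectors $w_\sigma$, indexed by $\sigma\in\{\pm1\}^m$, with pairwise inner products at most $1/2$. Indeed, independent normalized sign vectors fail to have this property with probability at most $2^{2m}e^{-n/8}<1$.

Define the outcomes
$$y_i^\pm(a)=\max\Big(\tfrac12,\ \max_{\sigma:\,\sigma_i=\pm1}\langle w_\sigma,a\rangle\Big),\qquad
y_\sigma(a)=\tfrac12\big(1-\langle w_\sigma,a\rangle\big),$$
and the distributions
$$P_\sigma=\tfrac12\delta_{y_\sigma}+\tfrac1{2m}\sum_i\delta_{y_i^{-\sigma_i}},\qquad
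Q_\sigma=\tfrac12\delta_{y_\sigma}+\tfrac1{2m}\sum_i\delta_{y_i^{\sigma_i}}.$$

The action $w_\sigma$ has error $1/4$ under $P_\sigma$, and $w_\sigma/2$ has error $3/8$ under $Q_\sigma$. For any action $a$, writing $t=\langle w_\sigma,a\rangle$,
$$\mathbf{er}_{P_\sigma}(a)+\mathbf{er}_{Q_\sigma}(a)\ge\frac{1-t}2+\frac14+\frac t2=\frac34 .$$
The same bound holds for randomized actions. So every rule has regret at least $1/16$ under one of the two distributions.

Sufficiency now forces $\|P_\sigma-Q_\sigma\|_{\mathbf F}>\tau$ for every $\sigma$. By Lemma 7, the average of these norms is at most $3\Delta_m(\mathbf F)$. □

### 5.2 Arbitrarily slow convergence

**Theorem 4** *Let $(\epsilon_m)$ be any positive sequence tending to zero.*

1. *There is a uniformly convergent class $\Phi$ of $[0,1]$-valued functions on a countable set with the following property. If a uniformly bounded class $\mathbf F$ contains a function within $1/3$ of each member of $\Phi$ in the sup norm, then $\limsup_m\Delta_m(\mathbf F)/\epsilon_m=\infty$.*

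2. *For the abstention loss there is a space $\mathcal H$ with $m_{\mathcal H}(\epsilon)=O(\epsilon^{-2}\ln(2/\epsilon))$, each of whose members is dominated pointwise by a rule in a set $\mathcal G$ with $l_{\mathcal G}$ uniformly convergent. However, every $(\epsilon,\tau)$-sufficient class $\mathbf F$ with $\epsilon<1/2$ and $\tau>0$ has $\limsup_m\Delta_m(\mathbf F)/\epsilon_m=\infty$.*

Proof. Choose increasing integers $m_R$, for $R\ge2$, with $R^2\epsilon_{m_R}\le1$. Let $X_R$ be the product of $m_R$ cyclic groups of order $4R+2$. Let $|x-z|$ be the largest cyclic distance between corresponding coordinates of $x$ and $z$. Let $X$ be the disjoint union of the $X_R$.

For $z\in X_R$ define the radial function
$$\phi_z(x)=\frac{\ln\max(1,|x-z|)}{\ln(2R+1)}\qquad(x\in X_R),$$
and set $\phi_z=1$ outside $X_R$. Let $\Phi$ be the class of all these functions.

*Uniform convergence.* Fix $m$ sample points and $z\in X_R$. If no sample point lies in $X_R$, then $\phi_z=1$ on the sample. Otherwise let $x_0$ be a sample point in $X_R$ nearest to $z$. For each sample point $x\in X_R$, the triangle inequality shows that $\max(|x_0-z|,|x-x_0|)$ is within a factor 2 of $|x-z|$. Hence, on the whole sample,
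$$\big|\phi_z(x)-\max(\phi_z(x_0),\phi_{x_0}(x))\big|\le\frac{\ln2}{\ln(2R+1)} .$$
For fixed $\eta$, the right side is at most $\eta/2$ for all but finitely many $z$. Specifying $x_0$ and rounding $\phi_z(x_0)$ therefore gives an $\eta$-cover of size $O(m)$. So $\Phi$ converges uniformly.

*Two distributions that are hard to separate.* Fix $R$ and put $m=m_R$. For $1\le t\le2R+1$, let $\nu_{z,t}$ be the law of $z+\zeta$. Here $\zeta$ has independent uniform signs, magnitude $t$ in one uniformly chosen coordinate, and magnitude 1 elsewhere. This law is supported at distance $t$ from $z$.

For $2\le t\le2R$ and a uniform sign vector $\sigma$, put $w=z-\sigma$. Let $e_i$ be the $i$th coordinate vector. Then
$$\nu_{z,t-1}-\nu_{z,t+1}=\mathbf E_\sigma\,\frac1m\sum_i\big(\delta_{w+\sigma_ite_i}-\delta_{w-\sigma_ite_i}\big).$$
Indeed, the two points differ from $z$ in coordinate $i$ by $\sigma_i(t-1)$ and $-\sigma_i(t+1)$, respectively. Both differ from $z$ by $-\sigma_j$ in every other coordinate $j$.

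If $z$ is uniform on $X_R$, then $w$ is independent of $\sigma$. Apply Jensen's inequality and Lemma 7, and sum over $t=2,4,\dots,2R$. For any uniformly bounded class $\mathbf F$ on $X$ this gives
$$\mathbf E_z\|\nu_{z,1}-\nu_{z,2R+1}\|_{\mathbf F}\le6R\,\Delta_{m_R}(\mathbf F).\tag{5}$$

*Part (1).* The function $\phi_z$ is 0 on the support of $\nu_{z,1}$ and 1 on the support of $\nu_{z,2R+1}$. An approximation within $1/3$ makes the norm in (5) at least $1/3$. Thus
$$\Delta_{m_R}(\mathbf F)\ge\frac1{18R}\ge\frac{R\,\epsilon_{m_R}}{18}.$$

*Part (2).* For $z\in X_R$ and $s\in\{0,1\}$, let $h_{z,s}$ predict $s$ within distance 1 of $z$, predict $1-s$ at distance $2R+1$, and abstain elsewhere. It is dominated by the rule that predicts $1-s$ with probability $\phi_z(x)$ and $s$ otherwise. The covers found above show that the losses of these rules converge uniformly.

To learn from $m_1$ examples, take as candidates the two constant labels and, for each sampled $x'$ and each $s$, the rule that predicts $s$ within distance 2 of $x'$ and $1-s$ elsewhere. If some sampled $x'$ is within distance 1 of $z$, one of these rules dominates $h_{z,s}$. Otherwise the constant $1-s$ dominates it outside that ball. As in Lemma 5, the expected excess of the best candidate is at most $1/(e\,m_1)$, and selection gives the stated sample complexity.

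Finally, let $P_z$ be the equal mixture of $\nu_{z,1}$ with label 0 and $\nu_{z,2R+1}$ with label 1. Let $Q_z$ be the same mixture with the labels exchanged. Both have optimal error zero, while the errors of any rule under the two distributions sum to at least 1. So sufficiency gives $\|P_z-Q_z\|_{\mathbf F}>\tau$ for every $z$. Applying (5) once for each label gives $\tau<6R\,\Delta_{m_R}(\mathbf F)$, and the result follows. □

For instance, take $\epsilon_m=1/\ln(m+1)$. Then the class $\Phi$ cannot be approximated within $1/3$ by any class that converges at a polynomial rate. This excludes bounded classes of finite pseudo dimension ([13], Theorem 6), their convex hulls, and bounded multiples of those hulls.

## 6 Conclusion

For bounded losses on compact decision spaces, the simplest use of estimation and the most general one are complete for the same losses. If every learnable problem can be solved by some estimation procedure, then every learnable problem can be solved by empirical minimization and uniform convergence, after a substitution of actions. Otherwise some problems require a different use of the data. Our learners compare a new instance with one retained example. The result of that comparison is stable wherever it affects the regret, although the rule as a whole depends heavily on which example was retained.

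Theorem 1 classifies loss functions. It does not say which individual hypothesis spaces are solvable by estimation under a nontransitive loss, and we do not have a combinatorial characterization of those spaces. The classification for noncompact decision spaces is also open. Corollary 2 shows that it will need a condition stronger than transitivity.
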